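# On the Sharp SDP Relaxation Gap for Submodular Box-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming (SDP) relaxations of submodular box-constrained quadratic programming (BCQP) are commonly strengthened by instance-independent valid linear cuts. Zhang and Wang (2026) showed that any $m$ such cuts leave a gap of $\Omega(n/m^2)$ on some normalized instance in dimension $n\ge4$. This paper determines how the smallest achievable gap depends on $n$ and $m$. The gap is $\Theta(n)$ for every $m\le n^n$. For $n^n\le m\le e^{n^2}$ we find it up to a constant factor, and for $m\ge e^{n^2}$ it is $\Theta(1/n)\,m^{-\Theta(1/n^2)}$. The lower bounds persist when all Boolean-quadric-polytope (BQP) valid cuts, and all cuts involving a small constant fraction of the variables, are added for free. We also obtain $\Omega(n/m)$ for all $n\ge4$ and $m\ge1$, which improves the known rate already in dimension four.

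**Keywords:** submodular quadratic programming; semidefinite relaxation; valid cuts; relaxation gap; matching bounds

## 1 Introduction

We consider the submodular BCQP
$$\min_x\ x^\top Qx+c^\top x\quad\text{s.t.}\quad x\in[0,1]^n,\tag{1}$$
where $Q$ is symmetric and $Q_{ij}\le0$ for $i\ne j$. It appears as a subproblem in continuous submodular minimization (Bach, 2018) and in the pricing of substitute products (Burer et al., 2026). Following Zhang and Wang (2026), let $\mathcal N_\infty^n$ be the set of instances in which all entries of $Q$ and $c$ lie in $[-1,1]$.

Given valid linear cuts $\ell_1,\dots,\ell_m$, the SDP relaxation of (1) is
$$\min_{x,X}\ Q\bullet X+c^\top x\quad\text{s.t.}\quad\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0,\quad X\le\mathbf 1x^\top,\quad\ell_i(x,X)\ge0,\ i\in[m].\tag{2}$$
Let $G(n,m)$ be the infimum, over all families of at most $m$ valid cuts, of the worst gap between (1) and (2) on $\mathcal N_\infty^n$. We do not count the inequalities $X\le\mathbf 1x^\top$ among the $m$ cuts, which only strengthens our lower bounds.

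Burer et al. (2026) proved that (2) is tight without additional cuts for $n\le3$, and not for $n=4$. Zhang and Wang (2026) asked how the gap scales with $n$ and $m$. They proved a lower bound of $\Omega(n)$ for BQP valid cuts and of $\Omega(n/m^2)$ for $m$ arbitrary cuts. The second bound is already $O(1)$ at $m=\sqrt n$. Moreover, their instances are sums of $\lfloor n/4\rfloor$ independent blocks, so one suitable cut per block closes the gap. This leaves the following questions.

> *Can polynomially many, or even exponentially many, well-chosen cuts reduce the gap to $o(n)$? What is the true order of $G(n,m)$?*

The answer to the first question is no. For the second, our main result (Theorem 4) states that for all $n\ge4$ and $m\ge1$,
$$G(n,m)=\begin{cases}\Theta(n),&m\le n^n,\\[1mm]\Theta\!\left(\dfrac{n^3}{(\log m)^2}\,\log^2\dfrac{en^2}{\log m}\right),&n^n\le m\le e^{n^2},\\[3mm]\Theta(1/n)\cdot m^{-\Theta(1/n^2)},&m\ge e^{n^2},\end{cases}\tag{3}$$
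where all implied constants are absolute. The three regimes come from a single trade-off. For real $K\ge1$, set
$$H(n,K):=\begin{cases}nK\log(en/K),&K\le n,\\ n^2\log(eK/n),&K\ge n.\end{cases}$$
We show that $\exp(\Theta(H(n,K)))$ cuts are necessary and sufficient for a gap of order $n/K^2$.

For the lower bound, we construct many certificate points such that no valid cut removes two of them. We first do this in dimension four, which gives $\Omega(1/m)$. In general dimension, we join long chains of variables along an expander graph. Any cut that removes a certificate must then have nearly the same curvature as the objective in $\Omega(n)$ directions, and this curvature ties the cut to one instance.

For the upper bound, we write every instance as an average of instances from a fixed finite list, losing only $O(n/K^2)$ in optimal value.

## 2 Preliminaries and related literature

### 2.1 Preliminary concepts and results

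**Conventions.** The letters $\gamma$ and $C$ denote small and large positive absolute constants, which may change between occurrences. We write $\asymp$ for equality up to such constants. Logarithms are natural, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Cuts and certificates.** For a quadratic $q(x)=q_0+b^\top x+x^\top Ax$, we call the symmetric matrix $A$ the *matrix of $q$*. A lifted point $(x,X)$ is the same as a linear functional $p$ on quadratics with $p(1)=1$, through $p(q)=q_0+b^\top x+A\bullet X$. A probability measure $\mu$ gives the functional $\mu(q)=\mathbb E_\mu q$.

A *valid cut* is an inequality $p(q)\ge0$ in which $q$ is nonnegative on the box. We identify it with $q$, and say that it *removes* $p$ if $p(q)<0$. The semidefinite constraint says that $p(g^2)\ge0$ for all affine $g$.

**Definition 1.** A valid cut is *$r$-simple* if its matrix has at most $r$ positive diagonal entries, or at most $r$ positive eigenvalues.

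BQP valid cuts are those with zero diagonal (Burer and Letchford, 2009), so they are $0$-simple. So are the inequalities $X\le\mathbf 1x^\top$. The squares $g^2$ are $1$-simple, and cuts involving at most $r$ variables are $r$-simple.

Validity and $r$-simplicity are preserved by increasing affine changes of individual coordinates. They are also preserved by fixing variables to zero, by Cauchy interlacing. Hence a certificate $p$ can be padded to a higher dimension through $q\mapsto p(q(\cdot,0))$.

**Matrix norms.** We write $\|B\|$, $\|B\|_F$ and $\|B\|_*$ for the operator, Frobenius and nuclear norms, and $B^\circ$ for $B$ with its diagonal set to zero. We use the following standard facts:

- $|B\bullet E|\le\|B\|_*\|E\|$.
- Passing to a submatrix does not increase $\|B\|_*$.
- The absolute values of entries in distinct rows and columns sum to at most $\|B\|_*$. In particular, $\|B^\circ\|_*\le2\|B\|_*$.

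The next lemma is proved in Appendix A.

**Lemma 1.** *Let $g$ be a quadratic with matrix $B$ that is nonnegative on $[-1,1]^N$, and let $\bar g$ be its average over this cube. Then $\|B\|_*\le15\bar g$.*

**Expanders.** For every even $k$, there are perfect matchings $\mathcal E_1,\mathcal E_2,\mathcal E_3$ between the two halves of $[k]$ whose union has second adjacency eigenvalue at most $2\sqrt2$ (Marcus et al., 2015, Theorem 1.1). Hence at least $(3-2\sqrt2)|S|/2\ge|S|/12$ edges leave any set $S$ with $|S|\le k/2$. Integrating over level sets gives, for every $g\in\mathbb R^k$ with median $\lambda$,
$$\|g-\lambda\mathbf 1\|_1\le12\sum_{j=1}^3\sum_{vw\in\mathcal E_j}|g_v-g_w|.\tag{4}$$

### 2.2 Related literature

Tight SDP relaxations are known for submodular BCQP with $c\le0$ (Kim and Kojima, 2003), for general BCQP with $n=2$ (Anstreicher and Burer, 2010), and under sparsity conditions (Khajavirad, 2026).

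The closest work is Zhang and Wang (2026). We take from it the normalization, the use of padding, and the idea of mixing a certificate with optimal solutions of a varying instance. Our four-dimensional family deforms one of their instances.

Counting inequalities through points that cannot be removed in pairs is the hiding-set method of Kaibel and Weltge (2015). Lemma 1 uses the sine transform of Krivine (1979). Appendix B uses Grothendieck–Pietsch factorization in the manner of Le et al. (2017). The upper bound combines the discretization and transport duality of Bach (2019) with iterated rounding in the spirit of Beck and Fiala (1981).

Like those of Zhang and Wang, our lower bounds concern cuts in the variables $(x,X)$. They do not apply to formulations with auxiliary variables.

## 3 An $\Omega(1/m)$ relaxation gap for SDP with $m$ general cuts in dimension $n=4$

### 3.1 The basic construction

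Our first building block is the *link*, with input $a$ and output $b$:
$$\phi(a,b):=a_+^2+b_-^2+2(1-a)(1+b)-1.$$
We call a building block *idle* if its inputs are nonpositive and its outputs equal $-1$. We call it *finished* if its inputs equal $1$ and its outputs are nonnegative.

**Lemma 2.** *The link is nonnegative for $a\le1$ and $b\ge-1$. It vanishes when idle, when finished, and at $(s,s-1)$ for $s\in[0,1]$.*

*Proof.* Raising a negative input to $0$, or lowering a positive output to $0$, does not increase $\phi$. For $a\ge0\ge b$ we have $\phi=(a-b-1)^2$. The zeros follow by substitution. ∎

For $\theta=(\alpha,\beta)\in[1,2]^2$ and $x\in[0,1]^4$, set $a=(1+\alpha)x_2-\alpha$, $b=(1+\beta)x_3-1$, and
$$f_\theta(x):=\alpha^2\phi(x_1,a/\alpha)+\phi(a,b)+\beta^2\phi(b/\beta,x_4-1).$$
Since $t_+^2+t_-^2=t^2$, this is a nonnegative submodular quadratic on the box, with bounded coefficients. For $\alpha=\beta=1$, it is four times the instance of Zhang and Wang with both parameters equal to $1/2$, with the variables reversed.

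By Lemma 2, $f_\theta$ vanishes at
$$z^0=0,\quad z^1=\big(1,\tfrac{\alpha}{1+\alpha},0,0\big),\quad z^2=\big(1,1,\tfrac1{1+\beta},0\big),\quad z^3=\mathbf 1,\quad z^4=\tfrac12(z^1+z^2).$$
So does the linear function $\ell(x)=-\alpha x_1+(1+\alpha)x_2-(1+\beta)x_3+\beta x_4$. At $\hat x=(0,1,0,1)$ we have
$$\ell(\hat x)=1+\alpha+\beta,\qquad f_\theta(\hat x)=\ell(\hat x)^2-2\alpha\beta.$$
Let $\mu_\theta$ be uniform on $z^0,\dots,z^4$. For a quadratic $q$ with matrix $A$, define
$$p_\theta(q):=(1-\epsilon)\mu_\theta(q)+\epsilon\Big(q(\hat x)-\frac{\ell(\hat x)^2-1}{(1+\alpha)^2}A_{22}\Big).$$

**Proposition 1.** *For $\epsilon>0$ below an absolute constant, $p_\theta$ satisfies the semidefinite constraint and all $0$-simple cuts, and $p_\theta(f_\theta)\le-\epsilon$.*

*Proof.* A $0$-simple cut has $A_{22}\le0$, so it is satisfied. Both $f_\theta$ and $\ell^2$ have $A_{22}=(1+\alpha)^2$. Hence $p_\theta(f_\theta)=\epsilon(1-2\alpha\beta)\le-\epsilon$ and $p_\theta(\ell^2)=\epsilon$.

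Write an affine function as $g=t\ell+h$ with $h(\hat x)=0$, and let $|h|$ be the norm of the coefficient vector of $h$. The points $z^0,\dots,z^3,\hat x$ are affinely independent. By compactness, $\mu_\theta(g^2)=\mu_\theta(h^2)\ge\gamma|h|^2$ for all $\theta$. Therefore
$$p_\theta(g^2)\ge(1-\epsilon)\gamma|h|^2+\epsilon t^2-C\epsilon\big(|t||h|+|h|^2\big),$$
which is nonnegative for small $\epsilon$. ∎

### 3.2 The $\Omega(1/m)$ gap

**Proposition 2.** *For $\epsilon>0$ below an absolute constant, if a valid cut removes both $p_\theta$ and $p_{\theta'}$, then $\|\theta-\theta'\|_\infty\le C\sqrt\epsilon$.*

*Proof.* Such a cut $q$ has $A_{22}>0$, so scale it to have $A_{22}=1$. Then $q\le C\epsilon$ at the five points $z^j$ of either parameter.

Let $B$ be the block of $A$ on coordinates $2,3$. For $h$ in this coordinate plane with $\|h\|=1/6$, the points $z^4\pm h$ lie in the box. Thus $q(z^4)+h^\top Bh\ge0$, and so $B+C\epsilon I\succeq0$. For $d=(\frac1{1+\alpha},\frac1{1+\beta})$ we have
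$$d^\top Bd=2\big(q(z^1)+q(z^2)-2q(z^4)\big)\le C\epsilon.$$
The triangle inequality for the seminorm defined by $B+C\epsilon I$ now gives $\frac13\le\frac12\sqrt{A_{33}+C\epsilon}+C\sqrt\epsilon$. Hence $A_{33}\ge1/3$ for small $\epsilon$.

For any $x,x'$ in the box, nonnegativity at their midpoint gives $\frac12(x-x')^\top A(x-x')\le q(x)+q(x')$. Applying this to the two points $z^1$ yields $|\alpha-\alpha'|\le C\sqrt\epsilon$. Applying it to the two points $z^2$ yields $|\beta-\beta'|\le C\sqrt\epsilon$. ∎

**Theorem 1.** *For all $n\ge4$ and $m\ge1$, we have $G(n,m)\ge\gamma/m$. This remains true if all $0$-simple cuts are added to (2).*

*Proof.* Choose more than $m$ points in $[1,2]^2$ at mutual distance $\Omega(m^{-1/2})$, and take $\epsilon=\gamma/m$ with $\gamma$ small. By Proposition 2, each cut removes at most one of the corresponding certificates, so some $p_\theta$ survives. Divide $f_\theta$ by an absolute constant to normalize it, apply Proposition 1, and pad to dimension $n$. ∎

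## 4 An $\Omega(n/K^2)$ relaxation gap for SDP with $e^{\gamma H(n,K)}$ cuts in general dimension

### 4.1 The network construction

Our second building block is the *coupler*, with inputs $a,a'$ and outputs $b,b'$:
$$\begin{aligned}\psi(a,a',b,b'):={}&3a_+^2+(a'_+)^2+3b_-^2+(b'_-)^2-4\\&+3\big[(1-a)(1+b)+(1-a')(1+b)+(1-a)(1+b')\big].\end{aligned}$$

**Lemma 3.** *The coupler is nonnegative on $[-1,1]^4$. It vanishes when idle, when finished, and on both segments of the path*
$$(0,0,-1,-1)\ \to\ \big(\tfrac13,1,-\tfrac13,-1\big)\ \to\ (1,1,0,0).\tag{5}$$

*Proof.* The idle and finished values follow by substitution. As in Lemma 2, it suffices to prove nonnegativity for $a,a'\ge0\ge b,b'$. Put $\xi=-(1+3b)/2$, $\zeta=(3a-1)/2$, $\sigma=1-a'\ge0$ and $\rho=1+b'\ge0$. Expanding gives
$$\begin{aligned}\psi&=\tfrac43(\xi^2+\xi\zeta+\zeta^2)+(\sigma^2-2\sigma\xi)+(\rho^2-2\rho\zeta)\\&\ge\tfrac43(\xi^2+\xi\zeta+\zeta^2)-\xi_+^2-\zeta_+^2.\end{aligned}$$
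The last expression is nonnegative if $\xi,\zeta\ge0$. If $\zeta\le0$, it is at least $\frac13(\xi+2\zeta)^2$, and the case $\xi\le0$ is symmetric.

On the first segment $(\zeta,\sigma,\rho)=(-\xi/2,\xi,0)$, and on the second $(\xi,\sigma,\rho)=(-\zeta/2,0,\zeta)$. Both give $\psi=0$. ∎

**Variables.** Let $k$ be even, let $L\ge2$ be an integer to be fixed later, and set $T=4L$. We work on the box
$$z\in[-1,0]^k,\qquad y_1,\dots,y_T\in[-1,1]^k,\qquad y_{T+1}\in[-1,0]^k.$$
We call $y_t$ a *layer* and $(y_{t,v})_t$ a *line*. For $j=1,\dots,4$, *stage $j$* consists of the layers $(j-1)L+1,\dots,jL$. Lines in one half of $[k]$ have weight $\omega_v=3$, and the others have weight $\omega_v=1$. Set $W=\operatorname{Diag}(\omega)$, so that $\operatorname{tr}W=2k$.

**Parameters.** For a divisor $d$ of $k$, split $[k]$ into $d$ consecutive *groups* of equal size. A nonnegative $k\times k$ matrix $P$ is *$d$-admissible* if:

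- each row has at most one nonzero entry in each group of columns;
- its row sums are at most $1/2$ and its column sums are at most $1$.

Given such a $P$, set $y_0:=\mathbf 1+Pz\in[0,1]^k$ and $\Gamma:=P^\top WP$.

**Objective.** For $t=jL$ with $j\in\{1,2,3\}$, join layers $t$ and $t+1$ by couplers:
$$\Phi_t:=\sum_{vw\in\mathcal E_j}\psi(y_{t,v},y_{t,w},y_{t+1,v},y_{t+1,w}),$$
where $v$ is the endpoint of weight $3$. For every other $t\in\{0,\dots,T\}$, join them by links: $\Phi_t:=\sum_v\omega_v\phi(y_{t,v},y_{t+1,v})$. Define
$$f_P:=\sum_{t=0}^T\Phi_t+2\sum_{i<j}\Gamma_{ij}(-z_i)(1+z_j).\tag{6}$$
For a quadratic $q$ with matrix $A$, let $A_{rt}$ now denote the $k\times k$ block between layers $r$ and $t$. Set $\tau(q):=\sum_{t=1}^T\operatorname{tr}A_{tt}$.

**Proposition 3.** *On the box, $f_P$ is a submodular quadratic with $0\le f_P\le23kT$ and $\tau(f_P)=2kT$. After rescaling the variables to $[0,1]$, its nonconstant coefficients are bounded by an absolute constant.*

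*Proof.* The truncated squares add up to $\sum_{t=0}^{T+1}y_t^\top Wy_t$, because $y_0\ge0\ge y_{T+1}$. So $f_P$ is quadratic and $\tau(f_P)=2kT$. The only positive cross terms in $\sum_t\Phi_t$ are $2\Gamma_{ij}z_iz_j$, and the last sum in (6) cancels them.

All summands in (6) are nonnegative. Since $\phi\le9$ and $\psi\le40$, we have $\Phi_t\le20k$. The last sum is at most $\mathbf 1^\top\Gamma\mathbf 1\le k/2$. As $T\ge8$, this gives $f_P\le23kT$.

By admissibility, the linear coefficients of $f_P$ and the absolute row sums of its matrix are bounded by an absolute constant. This proves the last claim. ∎

### 4.2 The certificate points

The certificate combines four probability measures. The first two are supported on zeros of $f_P$.

**The measure $\mu$.** We use the following *cells*, all of which have $z=0$.

- *Stage cells.* Fix a stage. For each line $v$, choose $t(v)$ so that layers $t(v)$ and $t(v)+1$ lie in this stage. Line $v$ equals $(1,\dots,1,s_v,s_v-1,-1,\dots,-1)$, where $s_v\in[0,1]$ is free and sits in layer $t(v)$.
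- *Coupler cells.* Fix $j\in\{1,2,3\}$ and one segment of (5). Layers before $jL$ equal $\mathbf 1$, and layers after $jL+1$ equal $-\mathbf 1$. Each coupler of $\Phi_{jL}$ ranges freely over the chosen segment.

On a cell, every building block is idle, finished, or on a zero segment, so $f_P=0$. There are four types of stage cells and six types of coupler cells. To sample from $\mu$, choose one of the ten types uniformly. For a stage type, choose the $t(v)$ independently and uniformly. Then take a uniform point of the cell.

**The measure $\mu_P$.** Choose one of the $d$ groups uniformly. Set $z_i=0$ in earlier groups and $z_i=-1$ in later groups. In the chosen group, take the $z_i$ independent and uniform on $\{-1,0\}$. Set $y_1=Pz$ and $y_t=-\mathbf 1$ for $t\ge2$.

All $\Phi_t$ then vanish. So does the last sum in (6): within a group $\Gamma_{ij}=0$, and for $i<j$ in different groups $z_i=0$ or $z_j=-1$.

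**The measures $\nu_0$ and $\nu_1$.** Let $\nu_0$ be uniform on the box. Under $\nu_1$, set $z=y_{T+1}=0$ and $y_t=(-1)^t\sigma_j$ for $t$ in stage $j$, where $\sigma_1,\dots,\sigma_4$ are independent and uniform on $[-1,1]^k$.

Define
$$p_P:=\frac{1-\epsilon}2(\mu+\mu_P)+\frac\epsilon2(\nu_0+\nu_1)-12\epsilon\,\tau.\tag{7}$$
Then $p_P(1)=1$, and Proposition 3 gives
$$p_P(f_P)\le-\epsilon kT,\qquad\text{whereas}\qquad\min f_P=0.\tag{8}$$

### 4.3 Rigidity of the cuts that remove a certificate

The next proposition is the main step. It places no sparsity, sign or size restriction on the cut.

**Proposition 4.** *There are absolute constants $L$ and $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and a valid cut $q$ removes $p_P$, then $\tau(q)>0$. After scaling $q$ so that $\tau(q)=2kT$, we have*
$$\mu_P(q)\le C\epsilon k\qquad\text{and}\qquad\|A_{11}-W\|_*\le10^{-4}k.$$

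*Proof.* In this proof $C$ does not depend on $L$, while $C_L$ depends only on $L$. Write $B\approx B'$ if $\|B-B'\|_*\le C_L\sqrt\epsilon\,k$. Assume $\epsilon\le1/144$.

The four measures are nonnegative on $q$, so (7) forces $\tau(q)>0$. After scaling, (7) also gives
$$\mu(q),\ \mu_P(q)\le C\epsilon kL,\qquad\nu_0(q),\ \nu_1(q)\le CkL.\tag{9}$$
Lemma 1, applied to $\nu_0$ after rescaling the box, yields $\|A\|_*\le CkL$.

*Step 1: approximate stationarity on cells.* Each cell has the form $Z=\{x^0+Ds:\|s\|_\infty\le1\}$. The columns of $D$ have disjoint supports, and its nonzero entries are at least $1/6$. Let $\mathcal J$ be the set of nonzero rows of $D$, and let $\bar q_Z$ be the average of $q$ on $Z$. Lemma 1 gives $|\operatorname{tr}(D^\top AD)|\le15\bar q_Z$.

Let $s'$ be supported on $\mathcal J$. Since $\sqrt\epsilon\le1/12$, the point $x^0+\frac12Ds+\sqrt\epsilon s'$ lies in the box whenever $\|s\|_\infty,\|s'\|_\infty\le1$. The average of $q$ over all these $(s,s')$ is
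$$\bar q_Z-\tfrac14\operatorname{tr}(D^\top AD)+\tfrac\epsilon3\operatorname{tr}A_{\mathcal J\mathcal J}\le5\bar q_Z+\epsilon\|A\|_*.$$
The matrix of this quadratic in $(s,s')$ contains the block $\frac12\sqrt\epsilon(AD)_{\mathcal J}$, where the subscript selects rows. Conditionally on any of the ten types, $\mathbb E\bar q_Z\le10\mu(q)$. Lemma 1 and (9) therefore give, for each type,
$$\mathbb E\|(AD)_{\mathcal J}\|_*\le C_L\sqrt\epsilon\,k.\tag{10}$$

*Step 2: the blocks $A_{tt}$ are nearly diagonal.* Fix a stage and layers $r,t,t+1$ in it, and put $B=A_{rt}+A_{r,t+1}$. For a random cell of this stage, let
$$S=\{v:r\in\{t(v),t(v)+1\}\},\qquad S'=\{v:t(v)=t\}.$$
Then $\frac12B_{S,S'}$ is a submatrix of $(AD)_{\mathcal J}$. Let $\Pi_S$ be the coordinate projection onto $S$. Independence of the $t(v)$ gives
$$\mathbb E[\Pi_SB\,\Pi_{S'}]=\pi_1B^\circ+\pi_2(B-B^\circ),$$
where $\pi_1\ge L^{-2}$, and $\pi_2\ge L^{-1}$ if $r\in\{t,t+1\}$. By (10) and convexity of the norm, this matrix is $\approx0$. So are its off-diagonal and diagonal parts.

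Define $g_t\in\mathbb R^k$ by $g_{t,v}=(A_{tt})_{vv}/\omega_v$. The blocks $A_{t,t+1}$ and $A_{t+1,t}$ have the same diagonal. Comparing the diagonal parts for $r=t$ and $r=t+1$, and then summing over consecutive layers, we get
$$\|g_t-g_{t'}\|_1\le C_L\sqrt\epsilon\,k\quad\text{for }t,t'\text{ in the same stage}.\tag{11}$$

The off-diagonal parts give $A_{rt}^\circ\approx-A_{r,t+1}^\circ$. By transposition, the same relation holds in the first index. Hence, for every layer $t'$ of the stage,
$$L^2A_{t't'}^\circ\approx\Big(\sum_{r,t\text{ in the stage}}(-1)^{r+t}A_{rt}\Big)^{\!\circ}.$$
The sum is a block of the matrix of $q$ viewed as a quadratic in $(\sigma_1,\dots,\sigma_4)$. By Lemma 1, its nuclear norm is at most $15\nu_1(q)\le CkL$. Dividing by $L^2$ gives
$$\|A_{tt}^\circ\|_*\le C\eta k\quad(1\le t\le T),\qquad\text{where }\eta:=1/L+C_L\sqrt\epsilon.\tag{12}$$

*Step 3: couplers equalize the diagonal.* Consider a coupler of $\Phi_{jL}$, and index scalar entries of $A$ by its variables $a,a',b,b'$. Its columns of $D$ in the two coupler cells are $\frac16(1,3,2,0)$ and $\frac16(2,0,1,3)$. So each of the following is six times an entry of $(AD)_{\mathcal J}$ for one of these cells:
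$$\begin{array}{lll}A_{aa}+3A_{aa'}+2A_{ab},&A_{aa'}+3A_{a'a'}+2A_{a'b},&A_{ab}+3A_{a'b}+2A_{bb},\\ 2A_{aa}+A_{ab}+3A_{ab'},&2A_{ab}+A_{bb}+3A_{bb'},&2A_{ab'}+A_{bb'}+3A_{b'b'}.\end{array}$$
Add $A_{aa'}$ and $A_{bb'}$ to this list. Different couplers use distinct rows and columns. By (10) and (12), the absolute values of all eight quantities, summed over the couplers of $\Phi_{jL}$, total at most $C\eta k$.

If all eight quantities vanish, then $A_{aa}=A_{bb}=-2A_{ab}$. It follows that $A_{a'b}=A_{ab'}=-A_{aa}/2$, and then
$$A_{aa}/3=A_{bb}/3=A_{a'a'}=A_{b'b'}.$$
The differences among these four numbers are therefore fixed linear combinations of the eight quantities. Thus
$$\|g_{jL}-g_{jL+1}\|_1+\sum_{vw\in\mathcal E_j}|g_{jL,v}-g_{jL,w}|\le C\eta k.\tag{13}$$

*Step 4: expansion.* By (11) and (13), $\|g_t-g_1\|_1\le C\eta k$ for all $t$. Then (13) and (4) give $\|g_t-\lambda\mathbf 1\|_1\le C\eta k$ for all $t$, where $\lambda$ is a median of $g_1$. The normalization $\sum_{t,v}\omega_vg_{t,v}=2kT$ forces $|\lambda-1|\le C\eta$. Together with (12), this yields
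$$\|A_{11}-W\|_*\le C\big(1/L+C_L\sqrt\epsilon\big)k.$$
Choose $L$ large and then $\epsilon_0$ small, so that the right side is at most $10^{-4}k$. With $L$ fixed, the bound on $\mu_P(q)$ is (9). ∎

From now on $L$ is fixed and $\epsilon\le\epsilon_0$. Rigidity also shows that the certificates are feasible.

**Corollary 1.** *The point $p_P$ satisfies every $(k/2)$-simple cut. In particular, it satisfies the semidefinite constraint.*

*Proof.* Let $q$ remove $p_P$, scaled as above. If $\Pi$ is an orthogonal projection with $A_{11}\bullet\Pi\le0$, then
$$\operatorname{rank}\Pi\le(W-A_{11})\bullet\Pi\le10^{-4}k.$$
Taking coordinate projections and spectral projections shows that $A_{11}$ has more than $k/2$ positive diagonal entries and more than $k/2$ positive eigenvalues. The same then holds for $A$. ∎

### 4.4 The $\Omega(n/K^2)$ gap

**Proposition 5.** *Let $P,P'$ be $d$-admissible, and suppose that $\Delta=P'-P$ satisfies $k\|\Delta\|^2\le5000\|\Delta\|_F^2$. If a valid cut removes both $p_P$ and $p_{P'}$, then $\|\Delta\|_F^2\le C\epsilon dk$.*

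*Proof.* Scale the cut $q$ as in Proposition 4. Sample $x\sim\mu_P$ and $x'\sim\mu_{P'}$ with the same $z$. These points differ only in layer $1$, by $\Delta z$.

Let $\zeta$ be $z$ minus its conditional mean given the chosen group. Then $\mathbb E\zeta z^\top=\mathbb E\zeta\zeta^\top=I/(4d)$. Let $h=\Delta\zeta/2$, placed in layer $1$. Since $\|h\|_\infty\le1/4$, both $x+h$ and $x'-h$ lie in the box. Hence
$$0\le q(x+h)+q(x'-h)=q(x)+q(x')-2h^\top A_{11}\Delta z+2h^\top A_{11}h.$$
Taking expectations gives
$$\frac1{8d}\,A_{11}\bullet\Delta\Delta^\top\le\mu_P(q)+\mu_{P'}(q)\le C\epsilon k.$$
On the other hand, Proposition 4 and $W\succeq I$ give
$$A_{11}\bullet\Delta\Delta^\top\ge\|\Delta\|_F^2-10^{-4}k\|\Delta\|^2\ge\tfrac12\|\Delta\|_F^2.\qquad∎$$

It remains to find many well-separated parameters. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $k=bd$ with integers $b\ge2^{16}$ and $d\ge1$. There is a set $\mathcal C\subseteq\{0,1\}^{k\times k}$ with $|\mathcal C|\ge b^{kd/4}$ and the following properties. Each $M\in\mathcal C$ has exactly one nonzero entry per row in each of the $d$ groups, and has column sums at most $200d$. Distinct $M,M'\in\mathcal C$ satisfy*
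$$kd\le\|M-M'\|_F^2\le2kd,\qquad\|M-M'\|\le26\sqrt d.$$

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for all $n\ge4$ and $K\ge1$,*
$$\log m\le\gamma H(n,K)\quad\Longrightarrow\quad G(n,m)\ge\gamma n/K^2.$$
*This remains true if all $\gamma n$-simple cuts are added to (2).*

*Proof.* Let $n_0=2^{17}(T+2)$. If $n<n_0$, take $\gamma\le n_0^{-2}$. Then $\gamma n<1$, and $H(n,K)\le n^2\log(eK)$ gives $m\le eK$. So Theorem 1 implies the claim.

Now let $n\ge n_0$, and set
$$k_0=\Big\lfloor\frac n{T+2}\Big\rfloor,\qquad d=\big\lfloor\min\{K,2^{-16}k_0\}\big\rfloor,\qquad b=2\Big\lfloor\frac{k_0}{2d}\Big\rfloor,\qquad k=bd.$$
Then $b\ge2^{16}$, $k$ is even, $k_0/2\le k\le k_0$, and $d\asymp\min\{n,K\}$. If $K\le n$, put $J=1$ and $d'=d$. Otherwise put $J=1+\lfloor\log_4(K/n)\rfloor$ and $d'=k$. Consider the matrices
$$P=\frac1{300d}\sum_{j=0}^{J-1}4^{-j}M_j,\qquad M_0,\dots,M_{J-1}\in\mathcal C.$$
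They are all $d'$-admissible.

Suppose that two sequences first differ at index $j$. By Lemma 4, the difference $\Delta$ of the resulting matrices satisfies
$$300d\,\|\Delta\|_F\ge4^{-j}\Big(1-\frac{\sqrt2}3\Big)\sqrt{kd}\ge\frac{4^{-j}}2\sqrt{kd},\qquad300d\,\|\Delta\|\le35\cdot4^{-j}\sqrt d.$$
Hence $k\|\Delta\|^2\le4900\|\Delta\|_F^2$. In both ranges of $K$ we also obtain
$$\|\Delta\|_F^2\ge\gamma\,16^{-(J-1)}k/d\ge\gamma\,d'k/K^2.$$
Take $\epsilon$ to be a sufficiently small constant multiple of $K^{-2}$. By Proposition 5, no valid cut removes two of the certificates $p_P$.

The logarithm of the number of certificates is at least $\frac14Jkd\log b=\Omega(H(n,K))$. For small $\gamma$ there are therefore more than $m$ of them, and some $p_P$ survives all $m$ cuts. By Corollary 1, it satisfies the other constraints too.

Finally, rescale the variables to $[0,1]$, drop the constant term of $f_P$, divide by the constant in Proposition 3, and pad to dimension $n$. By (8), the resulting instance in $\mathcal N_\infty^n$ has gap at least $\epsilon kT/C\ge\gamma n/K^2$. ∎

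## 5 A matching $O(n/K^2)$ relaxation gap with $e^{CH(n,K)}$ cuts

### 5.1 The baseline and a reduction

**Proposition 6.** *Without additional cuts, the gap of (2) on $\mathcal N_\infty^n$ is at most $n/4$.*

*Proof.* A feasible point has $x_i^2\le X_{ii}\le x_i$. So $x\in[0,1]^n$ and $|X_{ii}-x_i|\le1/4$. Let $U$ be uniform on $[0,1]$, and let $\xi_i$ be the indicator of $U\le x_i$. Then $\mathbb E\xi_i=\mathbb E\xi_i^2=x_i$ and $\mathbb E\xi_i\xi_j=\min(x_i,x_j)\ge X_{ij}$. The expected objective value of $\xi$ thus exceeds that of $(x,X)$ by at most $n/4$. ∎

Write the objective as
$$f_w(x)=\sum_ig_i(x_i)-\sum_{e=ij}w_ex_ix_j,\qquad g_i(t)=Q_{ii}t^2+c_it,\quad w_{ij}=-2Q_{ij}\ge0.$$

**Lemma 5.** *To bound the gap of (2) on $\mathcal N_\infty^n$, it suffices to bound it on submodular instances with $|Q_{ii}|\le1$, $|c_i|\le n$ and $\sum_ew_e\le6n$.*

*Proof.* Given a normalized objective $f$, repeatedly delete a vertex of weighted degree at most $6$ in the remaining graph. Let $S$ be the set that is left. The edges not contained in $S$ have total weight at most $6n$. So
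$$f'=f-\sum_{ij\subseteq S}\frac{w_{ij}}2(x_i+x_j-2x_ix_j)$$
is in the stated class.

For $i\in S$ we have $\partial_if'<2+1-3=0$ on the box. Thus $f'$ is minimized at a point with $x_S=\mathbf 1$, where $f'=f$. Since $f'\le f$, the two minima agree. Finally, $X\le\mathbf 1x^\top$ gives $p(f)\ge p(f')$ for every feasible $p$. ∎

### 5.2 Rounding the edge weights

Fix an instance as in Lemma 5, and consider only edges with $w_e>0$. Set $R=\lceil K\rceil$.

**Lemma 6.** *For each edge $e$ and endpoint $i$, there is a convex function $h_{e,i}:[0,1]\to[0,1]$, with $h_{e,i}(0)=0$ and slopes in $[0,1]$, such that the following holds. For edge weights $u\ge0$, put $S_i^u=\sum_{e\ni i}u_eh_{e,i}$. Then*
$$\min f_u\ge\min f_w-\frac n{4R^2}-\operatorname{loss}(w,u),\qquad\operatorname{loss}(w,u):=\sum_i\max_{[0,1]}\big(S_i^u-S_i^w\big).$$

*Proof.* Let $\mathcal G=\{0,1/R,\dots,1\}$. Consider the linear program that minimizes $\sum_i\mathbb E_{\pi_i}g_i-\sum_ew_e\mathbb E_{\pi_e}[st]$ over distributions $\pi_i$ on $\mathcal G$ and couplings $\pi_{ij}$ of $\pi_i,\pi_j$. Coupling all variables through their quantiles maximizes every $\mathbb E_{\pi_e}[st]$ simultaneously. So the optimal value is $\min_{\mathcal G^n}f_w$.

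By linear programming duality, there are functions on $\mathcal G$ with
$$h_{e,i}(s)+h_{e,j}(t)\ge st\quad(e=ij),\qquad\sum_i\min_{\mathcal G}(g_i-S_i^w)\ge\min f_w.$$
Replace $h_{e,i}(s)$ by $\max_{t\in\mathcal G}(st-h_{e,j}(t))$, and then replace $h_{e,j}$ in the same way. This preserves both inequalities and defines convex functions on $[0,1]$ with slopes in $[0,1]$. Shift the two functions by opposite constants so that $h_{e,i}(0)=0$. Then $h_{e,j}(0)=-\min_{\mathcal G}h_{e,i}=0$ as well.

On $\mathcal G^n$ we now have
$$f_u\ge\sum_i\min_{\mathcal G}(g_i-S_i^u)\ge\min f_w-\operatorname{loss}(w,u).$$
Rounding the coordinates of any point independently and without bias to adjacent grid values raises the expectation of $f_u$ by at most $n/(4R^2)$. ∎

The loss satisfies the triangle inequality. To control it, we use the following interpolation fact. Let $S$ be convex on $[0,1]$ with slopes in $[0,\Lambda]$, and let $N\ge1$ be an integer. Then there are at most $2N$ knots, including $0$ and $1$, whose piecewise linear interpolant satisfies
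$$0\le\mathcal IS-S\le\Lambda/N^2.\tag{14}$$
Indeed, take the multiples of $1/N$ and the points where the slope passes $j\Lambda/N$ for $1\le j<N$. Each piece then has length at most $1/N$ and slope variation at most $\Lambda/N$.

**Proposition 7.** *There is a set $\mathcal U$ of at most $e^{CH(n,K)}$ nonnegative weight vectors, depending only on $n$ and $K$, with the following property. For every instance as above, $w$ is a convex combination of vectors $u\in\mathcal U$ that are supported on the edges of $w$ and satisfy $\operatorname{loss}(w,u)\le268n/K^2$.*

*Proof.* Put $r_0=\min\{2nR,n^2\}$ and $\eta_0=r_0/(nK^2)$.

*Step 1: sparsification.* Choose knots for each $S_i^w$ by (14) with $N=R$. Consider the polytope of $u\ge0$ with $\sum_eu_e=\sum_ew_e$ and $S_i^u=S_i^w$ at these knots. It contains $w$. It has at most $2nR$ nontrivial equations, since the knot $0$ imposes none. So each vertex $u$ has at most $r_0$ nonzero entries.

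By convexity, $S_i^u\le\mathcal IS_i^u=\mathcal IS_i^w$. Thus (14) gives
$$\operatorname{loss}(w,u)\le2\sum_ew_e/R^2\le12n/K^2.$$

*Step 2: one round.* Suppose that at most $r$ edges are *open*, and that each open weight $u_e$ lies in a prescribed interval of length $\eta$ in $[0,\infty)$. We claim that $u$ is a convex combination of vectors $u'$ with these properties:

- only open weights change, and they stay in their intervals;
- at most $r/2$ open weights are not endpoints of their intervals;
- $\operatorname{loss}(u,u')\le128\eta n^2/r$.

If $r<4n$, use the vertices of the product of the intervals. The loss is at most $2\eta r\le32\eta n^2/r$.

Otherwise set $N=\lfloor r/(4n)\rfloor\ge r/(8n)$. Let $\bar S_i$ be the unweighted sum of $h_{e,i}$ over the $r_i$ open edges at $i$, and choose its knots by (14). Intersect the product of the intervals with the equations $S_i^{u'}=S_i^u$ at these knots. There are at most $2nN\le r/2$ equations, so each vertex $u'$ has at most $r/2$ open weights that are not endpoints. Since $\mathcal Ih_{e,i}\ge h_{e,i}$,
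$$S_i^{u'}-S_i^u=\sum_{e\ni i}(u'_e-u_e)(h_{e,i}-\mathcal Ih_{e,i})\le\eta(\mathcal I\bar S_i-\bar S_i)\le\eta r_i/N^2.$$
Summing over $i$ and using $\sum_ir_i\le2r$ proves the claim.

*Step 3: iteration.* Start from a vertex of Step 1. Open each edge in its support, with the interval $\eta_0[j_e,j_e+1]$, where $j_e=\lfloor u_e/\eta_0\rfloor$. In round $l=0,1,\dots$, apply Step 2 with $r=2^{-l}r_0$ and $\eta=4^{-l}\eta_0$. Then close the edges whose weights are endpoints, and replace every other interval by one of its quarters that contains the weight.

All edges are closed once $r<1$. The total loss of these rounds is at most
$$128\,\frac{\eta_0n^2}{r_0}\sum_{l\ge0}2^{-l}=256\,n/K^2.$$

*Step 4: counting.* A final vector is determined by the initial support, the integers $j_e$, and one of six choices (two endpoints or four quarters) for each open edge in each round. The integers sum to at most $6n/\eta_0$, and there are at most $2r_0$ choices in all. This description does not refer to the instance. The set $\mathcal U$ of vectors that admit it has size at most
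$$\Big(\frac{en^2}{r_0}\Big)^{r_0}\Big(e+\frac{6en^2K^2}{r_0^2}\Big)^{r_0}6^{2r_0}.$$
Since $r_0\asymp n\min\{n,K\}$, this is at most $e^{CH(n,K)}$. ∎

**Theorem 3.** *For all $n\ge4$ and $K\ge1$, there is a family of at most $e^{CH(n,K)}$ valid cuts for which the gap of (2) on $\mathcal N_\infty^n$ is at most $271n/K^2$.*

*Proof.* List all objectives $\tilde f$ whose edge weights belong to $\mathcal U$ and whose coefficients $Q_{ii}\in[-1,1]$ and $c_i\in[-n,n]$ are multiples of $R^{-2}$. There are at most $|\mathcal U|(9nR^4)^n\le e^{CH(n,K)}$ of them. For each, impose the valid cut $\tilde f-\min\tilde f$.

Take an instance $f$ as in Lemma 5. Decompose its weights by Proposition 7. Write each $Q_{ii}$ and $c_i$ as a convex combination of adjacent multiples of $R^{-2}$, which changes function values by at most $2n/R^2$. By Lemma 6, this expresses $f$ as a convex combination of listed objectives with $\min\tilde f\ge\min f-271n/K^2$. Every feasible $p$ therefore satisfies $p(f)\ge\min f-271n/K^2$. ∎

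### 5.3 The order of the relaxation gap

**Theorem 4.** *The estimates (3) hold for all $n\ge4$ and $m\ge1$. In addition, $G(n,m)\ge\gamma n/m$. All these lower bounds remain true if every $\gamma n$-simple cut, and hence every BQP valid cut, is added to (2).*

*Proof.* Write $H(n,K)=n^2\varphi(K/n)$, where $\varphi(s)=s\log(e/s)$ for $s\le1$ and $\varphi(s)=\log(es)$ for $s\ge1$. This function is continuous and increasing. Its inverse satisfies $\varphi^{-1}(t)\asymp t/\log(e/t)$ for $t\le1$, and $\varphi^{-1}(t)=e^{t-1}$ for $t\ge1$.

Put $h=\log m$ and $K(h)=\max\{1,n\varphi^{-1}(h/n^2)\}$. Theorems 2 and 3, with Proposition 6 covering the case $K(h/C)=1$, give
$$\frac{\gamma n}{K(h/\gamma)^2}\le G(n,m)\le\frac{Cn}{K(h/C)^2}.$$

For $h\le n^2$, both values of $K$ are of order
$$\max\Big\{1,\ \frac h{n\log(en^2/h)}\Big\}.$$
The second entry increases with $h$ and is of order $1$ at $h=n\log n$. This proves the first two cases of (3). For $h\ge n^2$, we have $K(h/\gamma)\le ne^{h/(\gamma n^2)}$ and $K(h/C)\ge\gamma ne^{h/(Cn^2)}$. This proves the third case.

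For $n$ above an absolute constant, (3) implies $G(n,m)\ge\gamma n/m$. For the remaining $n$, this bound follows from Theorem 1. ∎

## 6 Conclusion

We determined the best relaxation gap achievable with $m$ instance-independent cuts. The answer is sharp up to a constant factor for $m\le e^{n^2}$, and up to constants in the prefactor and exponent for larger $m$. In particular, for every sufficiently small fixed $\delta>0$, reducing the gap to $\delta n$ requires $n^{\Theta(n)}$ cuts. So no fixed family of polynomially or exponentially many cuts, with or without diagonal terms, improves the worst-case gap of the baseline by more than a constant factor.

We did not optimize the constants. The exact exponent of $m$ in a fixed dimension is not determined here, even for $n=4$.

## 7 Code and Data Disclosure

No data or numerical computations are used in the proofs.

## Appendix A. Proof of Lemma 1

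We have $\bar g=g(0)+\frac13\operatorname{tr}B$. Suppose that a centered random vector $\xi$ in the cube satisfies $\mathbb E\xi\xi^\top=\frac13(I-E)$. Then $\mathbb Eg(\xi)\ge0$ gives
$$B\bullet E\le3\bar g.$$
Every diagonal $E$ with entries $\pm1$ is realized by independent symmetric coordinates. Hence $\sum_i|B_{ii}|\le3\bar g$.

Now let $E$ be symmetric with zero diagonal and $\|E\|\le1/2$. Define $S_{ij}=\sin(\pi E_{ij}/2)$. The operator norm is submultiplicative under entrywise products, so the sine series gives $\|S\|\le\sinh(\pi/4)<1$. Take a centered Gaussian vector with covariance $I-S$.

Two standard Gaussians with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$. So the sign vector of this Gaussian has second moment $I-E$, and dividing it by $\sqrt3$ realizes $E$.

For any symmetric $F$ with $\|F\|\le1$, we may take $E=F^\circ/4$. This gives $B^\circ\bullet F\le12\bar g$, so $\|B^\circ\|_*\le12\bar g$. Adding the diagonal bound proves the lemma. ∎

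## Appendix B. Proof of Lemma 4

Sample $2k$ independent rows $M_v\in\{0,1\}^k$ by placing one $1$ independently and uniformly in each group. Let $N$ be the matrix with rows $N_v=M_v-\mathbf 1/b$. Then $\|N_v\|^2\le d$ and $\mathbb E\langle N_v,x\rangle^2\le\|x\|^2/b$. Put
$$Z=\max_{\sigma\in\{\pm1\}^{2k}}\|N^\top\sigma\|=\max_{\|x\|\le1}\sum_v|\langle N_v,x\rangle|.$$
Symmetrization and the one-sided contraction inequality (Ledoux and Talagrand, 1991) give, for independent uniform signs $\sigma_v$,
$$\mathbb E\max_{\|x\|\le1}\sum_v\big(|\langle N_v,x\rangle|-\mathbb E|\langle N_v,x\rangle|\big)\le2\,\mathbb E\Big\|\sum_v\sigma_vN_v\Big\|\le2\sqrt{2kd}.$$
Thus $\mathbb EZ\le2k/\sqrt b+2\sqrt{2kd}\le5\sqrt{kd}$. With probability at least $1/2$, we have $Z\le10\sqrt{kd}$.

The Grothendieck–Pietsch factorization (Le et al., 2017, Theorem 3.1) provides, for any matrix $N$, a diagonal matrix $\Lambda\succeq NN^\top$ with $\operatorname{tr}\Lambda\le\frac\pi2Z^2$. On the above event, $\operatorname{tr}\Lambda\le160kd$. So the $k$ smallest diagonal entries of $\Lambda$ are at most $160d$.

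Call a $k\times k$ matrix $M$ with rows of the above form *good* if $\|M-\mathbf 1\mathbf 1^\top/b\|^2\le160d$. We have shown that, with probability at least $1/2$, some $k$ of the $2k$ rows form a good matrix. By a union bound over the sets of $k$ rows, at least $2^{-2k-1}b^{kd}$ of the $b^{kd}$ possible matrices are good.

A column of a good matrix with $r$ ones satisfies $r(1-1/b)^2\le160d$, so $r\le200d$. Any two good matrices satisfy $\|M-M'\|\le2\sqrt{160d}\le26\sqrt d$.

View each matrix as a word of length $kd$ over an alphabet of size $b$. Then $\|M-M'\|_F^2$ is twice the Hamming distance. At most $2^{kd}b^{kd/2}$ words lie at distance less than $kd/2$ from a given word. Greedy selection therefore yields at least
$$2^{-2k-1-kd}\,b^{kd/2}\ge2^{-4kd}\,b^{kd/2}\ge b^{kd/4}$$
good matrices at pairwise Hamming distance at least $kd/2$. These form the required set $\mathcal C$. ∎
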